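# Lookahead in Real-Time Search: Limits of the Max-of-Min Rule on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time search agent that plans $d$ moves and executes all of them stores heuristic values only where it stops. One might therefore expect lookahead to divide its memory by about $d$. We show that the LRTS algorithm of Bulitko and Lee falls polynomially short of this. The setting is an eight-connected grid containing an obstacle-free heuristic depression of radius and depth proportional to $L$, with $d$ sufficiently small relative to $L$.

First, for every heuristic weight $\gamma$ and every learning quota, LRTS stores $\Omega(L^2/\sqrt d)$ values and travels $\Omega(L^3/(\gamma\sqrt d))$ before converging. Second, without backtracking and with $d^2=o(L)$, it stores $\Omega(L^2)$ values, with a constant independent of $d$. Third, we choose the depth in each state by the Chinese remainder theorem. On a map with a single wall, this divides both the memory and the travel of LRTA\* by a factor of order $d^{1/3}$. Finally, we prove that this memory saving is optimal among agents that back up values from complete lookahead levels of depth proportional to $d$. All four results extend to higher dimensions.

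## 1. Motivation

Consider a game character crossing an open field toward a destination behind a long wall. Its heuristic ignores the wall, so the whole field looks closer to the goal than it is. Before the character settles on a route, it has to raise heuristic values all over the field. The usual remedy is to look further ahead.

In LRTS (Bulitko & Lee, 2006), the agent examines all states up to $d$ moves away, updates its current state by the *max-of-min* rule, and travels to the frontier. Bulitko and Lee report that memory and convergence cost both fall as $d$ grows (their Table 9). They attribute the memory saving to the gap of $d$ actions between stored values (their Section 8.2). This reasoning is convincing in a corridor. In a field, successive passes need not stop in the same places. Two questions follow:

1. How much can lookahead save LRTS, under the best setting of its other parameters?
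2. How much could it save an agent that learns from the same lookahead levels but chooses its stopping places more carefully?

Both questions turn out to be geometric. On an open grid a lookahead level is the boundary of a square. A state can acquire a high value only after an entire square centered on it has done so, and each state of that square needs a square of its own. We bound how sparse such a configuration can be.

We begin with related work, the model and the maps. We then construct an agent with a sparse set of stopping places and state the bounds. Appendix A gives pseudocode and Appendix B gives the proofs.

## 2. Real-time Heuristic Search and Related Work

LRTS combines LRTA\* (Korf, 1990) with heuristic weighting (Shimbo & Ishida, 2003), backtracking (Shue & Zamani, 1993) and the max-of-min rule of $\gamma$-Trap (Bulitko, 2004). Its analysis covers completeness, convergence and solution cost. Bulitko and Bulitko (2009) studied solution cost in a wider framework, in which any set separating the agent from the goal can replace a level. Bulitko, Luštrek, Schaeffer, Björnsson and Sigmundarson (2008) selected the lookahead depth state by state.

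Koenig and Simmons (1993) gave quadratic worst-case bounds for LRTA\*. The lower bounds closest to ours are due to Sturtevant, Bulitko and Björnsson (2010) and Sturtevant and Bulitko (2016), who showed that filling a depression forces superlinear learning and travel. Their approach uses consistency of the heuristic to pass from one high value to many. The 2016 paper notes that its asymptotic analysis does not carry over to more complex algorithms. LRTS with $d>1$ does not preserve consistency. We know of no earlier lower bound on its memory or travel on grids that tracks the dependence on $d$.

Our geometric tools come from a Kakeya-type problem. Keleti, Nagy and Shmerkin (2018) asked how small a set can be if it contains a square around each point of a prescribed set of centers. Thornton (2017) and Menezes (2026) treated cubes. When every cell of a $d\times d$ box is a center, the smallest size is about $d^{2-1/4}$.

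We borrow two ideas from Keleti et al.: counting corners along diagonals (their Lemma 4.1) and grouping radii by scale (the proof of their Theorem 1.7). Our mesh is a modular variant of the digit construction in their Lemma 4.3, which they credit to Bodor, Mészáros, Tomon and Nagy. In our problem the centers are the set itself. The known comparisons between the size of the set and the number of centers are then vacuous, and a different exponent appears.

## 3. Problem Formulation

We work in a fixed dimension $n\ge2$. The case $n=2$ is the pathfinding domain of Bulitko and Lee. Constants in asymptotic notation may depend on $n$, and on $\varepsilon$ where it occurs, but on nothing else.

**Definition 3.1** A *map* is a finite connected set of free cells of $\mathbb Z^n$, called states, with a start $s_0$ and one goal. All other cells are blocked. A move changes each coordinate by at most one and costs its Euclidean length. We write $\operatorname{dist}$ for cheapest path cost and $h^*$ for distance to the goal. The initial heuristic $h_0$ is the distance to the goal with obstacles ignored, which for $n=2$ is the octile distance. *Level* $k$ of a state $s$ is the set $S(s,k)$ of states whose minimum number of moves from $s$ is $k$. For a weight $\gamma\in(0,1]$ and the current heuristic $h$, put
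$$f_{\min}(s,k)=\min_{u\in S(s,k)}\big(\gamma\operatorname{dist}(s,u)+h(u)\big).$$

Let $\|\cdot\|$ be the maximum norm and $B(z,R)=\{u:\|u-z\|\le R\}$. If $B(s,k)$ is free, then $S(s,k)$ is its boundary, and every state of $S(s,k)$ is within cost $\sqrt n\,k$ of $s$. We assume that the lookahead sees the map correctly.

A *planning episode* of LRTS$(d,\gamma,T)$ in state $s$ raises $h(s)$ to $\max_{k\le d}f_{\min}(s,k)$ if that is larger. The agent then travels to a state attaining $f_{\min}(s,d)$. If the goal lies on a level below $d$, that level takes the place of $d$. If the update would take the trial's learning above the quota $T$, the agent instead returns to the preceding planning state on its path, if there is one. A trial ends at the goal, and the next begins at $s_0$ with the learned values kept.

Our general lower bound uses only two features of this algorithm.

**Definition 3.2** A *level agent* with lookahead $d$ and weight $\gamma$ starts with $h=h_0$ and satisfies the following conditions.

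1. It changes $h$ only by *updates*. Each update raises the value of one state $s$ to at most $f_{\min}(s,k)$, for some level $k\le d$ of its choice.
2. It eventually performs a *final trial* without updates. On that trial, consecutive planning states are at most $d$ moves apart, and $h$ does not increase along them from $s_0$ to the goal.

Movement, backtracking and tie-breaking are otherwise arbitrary. With an admissible $h_0$ and fixed or systematic tie-breaking, LRTS reaches a trial without updates (Bulitko & Lee, 2006, Theorem 7.6). It is therefore a level agent. Under other tie-breaking rules, our bounds apply to every run that reaches such a trial.

## 4. Performance Measures

We measure a run from its first trial through its final trial:

**memory** is the number of *stored* states, meaning those updated at least once;

**update count** is the total number of updates;

**execution cost** is the total cost of all moves, including backtracking moves.

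## 5. Application Domain

**Definition 5.1** A map has an *$L$-basin* if $B(s_0,2L)$ consists of free non-goal cells and every path from $s_0$ to the goal contains a state with $h_0\ge H+3\sqrt n\,L$. Here $H$ is the maximum of $h_0$ on $B(s_0,2L)$. The *core* of the basin is $B(s_0,3L/2)$.

One straight wall is enough to create a basin. Put $m=\lceil9\sqrt n\rceil$. The *wall map* is the cube $B(0,mL)$ with the cells satisfying $x_n=3L$ and $\|x\|<mL$ blocked. Its start is the origin and its goal is $(0,\dots,0,3L+1)$. Here $H\le6\sqrt n\,L$, while every free cell in the plane of the wall has $h_0\ge mL$. Thus the map has an $L$-basin. It has $\Theta(L^n)$ states, and $h^*=O(L)$ everywhere. The map does not depend on $d$, $\gamma$ or $T$.

**Definition 5.2** For a fixed $\varepsilon\in(0,1]$, a level agent is *$\varepsilon$-deep* if each of its updates in the core uses a level $k\ge\varepsilon d$.

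## 6. Mesh Search: Choosing Where to Stop

We want a sparse set in which every point is the center of a level contained in the set. An agent that always uses such a level never plans outside the set.

For a small example, take all rows and columns of the plane whose index is divisible by 3, 5 or 7. The state $(6,4)$ lies on one of these columns. Solving
$$k\equiv0\pmod3,\qquad k\equiv4\pmod5,\qquad k\equiv-4\pmod7$$
gives $k=24$. The square of radius 24 around $(6,4)$ has its sides on columns $-18$ and $30$ and on rows $-20$ and $28$. All four lines belong to the set. Three moduli suffice for four sides, because the center's own modulus serves two of them. This is the source of the cube root.

In general, put
$$\alpha=\frac1{2n-2},\qquad\beta=\frac1{2n-1},\qquad q=\big\lfloor2^{-n}(d/2)^{\beta}\big\rfloor .$$
If $q\ge1$, use Bertrand's postulate to choose primes $q_i\in(2^{i-1}q,\,2^iq]$ for $i=1,\dots,2n-1$. If $q=0$, then $d$ is bounded by a constant and we set every $q_i=1$. In both cases the moduli are pairwise coprime and of order $d^\beta$.

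Place the origin at $s_0$. The *mesh* consists of the cells having some coordinate divisible by some $q_i$. Call a state $s$ *rough* if $B(s,d)$ contains a blocked cell or the goal.

The agent MESH$(d,\gamma)$ picks one level in each planning episode. In a mesh state that is not rough, it picks the level supplied by Lemma 7.1 below. Elsewhere it picks level 1. It backs up from that level, travels to a minimizing state, and never backtracks. It needs no information about the map beyond $B(s,d)$.

## 7. Theoretical Results

Throughout, $1\le d\le L/100$ and $0<\gamma\le1$. In the plane, $\alpha=1/2$ and $\beta=1/3$.

**Theorem 7.1 (All level agents)** On any map with an $L$-basin, every level agent has memory $\Omega(L^n/d^{\alpha})$ and update count $\Omega(L^{n+1}/(\gamma d^{1+\alpha}))$. For every $T$, the execution cost of LRTS$(d,\gamma,T)$ is $\Omega(L^{n+1}/(\gamma d^{\alpha}))$.

Without backtracking, LRTS does worse than its update rule requires. It heads for the best frontier state, so it is drawn to the states it has not yet stored.

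**Theorem 7.2 (No backtracking)** Let $M$ be the memory of LRTS$(d,\gamma,\infty)$ on a map with an $L$-basin. All but $O(\gamma d^nM/L)$ states of $B(s_0,L)$ are stored. In particular, if $\gamma d^n=o(L)$, then $M\ge(1-o(1))(2L+1)^n$.

Varying the depth avoids this behavior.

**Lemma 7.1 (Mesh levels)** For every mesh cell $s$ there is an integer $k\in(d/2,d]$ such that the boundary of $B(s,k)$ lies in the mesh.

**Theorem 7.3 (Mesh search)** On every map, MESH$(d,\gamma)$ reaches a final trial of cost at most $h^*(s_0)/\gamma$. On the wall map it is a $\frac12$-deep level agent. If also $d\le L^{1-1/(2n)}$, its memory there is $O(L^n/d^{\beta})$ and its execution cost is $O(L^{n+1}/(\gamma d^{\beta}))$.

**Theorem 7.4 (Optimality among deep agents)** Suppose $d\log_2(2d)\le L/100$. On any map with an $L$-basin, every $\varepsilon$-deep level agent has memory $\Omega(L^n/d^{\beta})$ and makes $\Omega(L^{n+1}/(\gamma d^{1+\beta}\log 2d))$ updates in the core. If it makes at least $\varepsilon d$ moves after each of these before updating again, its execution cost is $\Omega(L^{n+1}/(\gamma d^{\beta}\log 2d))$.

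At $d=1$, MESH is LRTS$(1,\gamma,\infty)$, that is, weighted LRTA\*. By Theorems 7.1 and 7.3, its memory on the wall map is $\Theta(L^n)$ and its execution cost is $\Theta(L^{n+1}/\gamma)$. Table 1 gives the savings over this baseline.

Table 1: Factors saved by lookahead $d\ge2$ on the planar wall map, for $d^2=o(L)$.

| Agent | Memory | Execution cost |
|---|---|---|
| LRTS, $T=\infty$ | $\Theta(1)$ | $O(d^{1/2})$ |
| LRTS, any $T$ | $O(d^{1/2})$ | $O(d^{1/2})$ |
| Any $\varepsilon$-deep agent moving as in Theorem 7.4 | $O(d^{1/3})$ | $O(d^{1/3}\log d)$ |
| MESH | $\Theta(d^{1/3})$ | $\Omega(d^{1/3})$ |

These limits arise because levels are centered on the updated state. The separating sets of Bulitko and Bulitko (2009) avoid them. It suffices to use block boundaries, much as in hierarchical pathfinding (Botea, Müller, & Schaeffer, 2004).

**Theorem 7.5 (Off-center backups)** For $d\le\sqrt L$, there is an agent that backs up from separating sets inside $B(s,d)$ and, on the wall map, has memory $O(L^n/d)$, execution cost $O(L^{n+1}/(\gamma d))$ and final trial cost at most $h^*(s_0)/\gamma$.

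## 8. Summary and Future Research

On large planar wall maps, no setting of the LRTS parameters turns lookahead $d$ into a saving of more than order $\sqrt d$. Without backtracking, the memory saving is bounded by a constant. A depth computed from the agent's coordinates saves order $d^{1/3}$, which is the best memory saving available from deep levels.

Two gaps remain. For agents that mix levels of very different depths, we have only shown that the best memory saving lies between $d^{\beta}$ and $d^{\alpha}$. We also do not know whether backtracking lets LRTS itself save an unbounded factor.

Our bounds are asymptotic and their constants are weak. They do not conflict with the savings that Bulitko and Lee measured for $d\le10$ and paths of length at most 100.

## Appendix A. Detailed Pseudocode

One trial of MESH$(d,\gamma)$ is shown. Learned values persist between trials.

```
1  s ← s0
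2  while s is not the goal do
3      if s is in the mesh and is not rough then
4          k ← the largest solution k ≤ d of congruences (B.1)
5      else k ← 1
6      s' ← a state of S(s,k) minimizing γ·dist(s,s') + h(s')
7      h(s) ← max{ h(s), γ·dist(s,s') + h(s') }
8      travel to s' along a cheapest path; s ← s'
9  end while
```

## Appendix B. Theorem Proofs

For the lower bounds, fix a run of a level agent on a map with an $L$-basin. Define the *height* of a state by
$$v(s)=\frac{h(s)-H}{\gamma\sqrt n}.$$
Heights never decrease, and in the core they start at or below zero. A positive height in the core has therefore been written by an update.

**Lemma B.1 (Support)** At any moment, each core state $s$ with $v(s)>0$ has a radius $k(s)\le d$ such that $v\ge v(s)-k(s)$ on $S(s,k(s))$. For an $\varepsilon$-deep agent, $k(s)\ge\varepsilon d$. At the end of the run, $v(s_0)\ge2L/\gamma$.

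**Proof.** Let $k(s)$ be the level used by the latest update of $s$. Just after that update, $h(s)\le\gamma\sqrt n\,k(s)+h(u)$ for all $u$ on the level. Since then $h(s)$ has not changed and no $h(u)$ has decreased.

Join the planning states of the final trial by paths of at most $d$ moves. The resulting path contains a state with $h_0\ge H+3\sqrt n\,L$. A move changes $h_0$ by at most $\sqrt n$, so some planning state has $h_0\ge H+2\sqrt n\,L$. Its height is at least $2L/\gamma$, and the height of $s_0$ is no smaller. $\square$

We call $S(s,k(s))$ the *support* of $s$. It is the boundary of a cube and consists of $2n$ facets.

**Lemma B.2 (Transport)** Let $u,z$ be core states with $v(u)>\|u-z\|$. At the same moment there is a core state $p$ with $v(p)\ge v(u)-\|u-z\|$ and $\|p-z\|<k(p)$.

**Proof.** Start with $p=u$. While $k(p)\le\|p-z\|$, shift every coordinate of $p$ toward that of $z$ by $k(p)$, stopping early in any coordinate that reaches its target. The new state lies in the core and on the old support. Its distance from $z$ is smaller by exactly $k(p)$, and its height is smaller by at most $k(p)$. Hence $v(p)-\|p-z\|$ never decreases. In particular $v(p)$ stays positive, so $k(p)$ stays defined. The process ends because the distance decreases. $\square$

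**Lemma B.3 (Slow rise)** Let $z\in B(s_0,L)$, $d\le R\le3d$ and $0<\lambda\le L/\gamma$. At some moment the maximum height in $B(z,R)$ lies in $[\lambda-d,\lambda)$.

**Proof.** The maximum starts at or below zero. Applying Lemma B.2 to $s_0$ and $z$ shows that it ends at or above $2L/\gamma-L\ge L/\gamma$.

Suppose $s\in B(z,R)$ is updated from level $k$. Shift every coordinate of $s$ by exactly $k$ toward that of $z$, in either direction if they agree. Since $k\le R$, the result lies in $S(s,k)\cap B(z,R)$. The update therefore raises the maximum by at most $d$. Take the moment just before the maximum first reaches $\lambda$. $\square$

**Lemma B.4 (From one cube to the basin)** Let $d\le a\le L/3$. Suppose that, whenever $z\in B(s_0,L)$ and the maximum height $\mu$ in $B(z,3d)$ exceeds $a$, this cube contains at least $W_0$ states of height at least $\mu-a$. Then the memory is $\Omega(W_0(L/d)^n)$, and the core states other than $s_0$ receive $\Omega(W_0(L/d)^nL/(\gamma a))$ updates.

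**Proof.** Choose $\Omega((L/d)^n)$ disjoint cubes of this form that avoid $s_0$. In each, apply Lemma B.3 with $\lambda=3aj$ for $j=1,\dots,\lfloor L/(3\gamma a)\rfloor$. At the resulting moment $\mu\ge2a$, so at least $W_0$ states of the cube have heights in $[3aj-2a,\,3aj)$. These intervals are positive and disjoint. Each pair of a cube and an interval thus accounts for its own $W_0$ updates. The case $j=1$ gives the memory bound. $\square$

A *diagonal* of $\mathbb Z^r$ is a line parallel to $\mathbf 1=(1,\dots,1)$. The next lemma is the diagonal count of Keleti et al., with the two opposite corners counted separately.

**Lemma B.5 (Corners)** Let $P\subset\mathbb Z^r$ have $m$ points, at most $b$ on each diagonal, and give each $x\in P$ a radius $k(x)$. Put $X_i^{\pm}=\{x_i\pm k(x):x\in P\}$. Then
$$\prod_{i=1}^r|X_i^+|\,|X_i^-|\ge m^2/b .$$

**Proof.** Let $C^\pm=\{x\pm k(x)\mathbf 1:x\in P\}$. Suppose a diagonal $\ell$ contains $m_\ell$ points of $P$ and $c_\ell^\pm$ points of $C^\pm$. Each point is the midpoint of its two corners, so $m_\ell\le c_\ell^+c_\ell^-$. By Cauchy–Schwarz,
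$$\frac m{\sqrt b}\le\sum_\ell\sqrt{m_\ell}\le\sum_\ell\sqrt{c_\ell^+c_\ell^-}\le\sqrt{|C^+||C^-|}.$$
Finally, $C^\pm\subseteq\prod_iX_i^\pm$. $\square$

**Proof of Theorem 7.1.** We verify the hypothesis of Lemma B.4 with $a=7d$ and $W_0=\Omega(d^{n-\alpha})$. Translate $z$ to the origin. Let $u\in B(0,3d)$ have the maximum height $\mu>7d$, and let $W$ count the states of this cube with height at least $\mu-7d$.

**Choosing centers.** For each $x\in\{0,\dots,d-1\}^{n-1}$, apply Lemma B.2 to $u$ and $(x,0)$. The resulting state $p$ has height at least $\mu-4d$. Its support contains $c_0=(x,\,p_n-k(p))$, which has height at least $\mu-5d$ and last coordinate in $(-2d,0)$.

Obtain $c_{j+1}$ by adding $k(c_j)$ to the last coordinate of $c_j$. Stop as soon as the radii used sum to at least $d$, and call the states whose radii were used *centers*. Every center has height at least $\mu-6d$ and last coordinate in $(-2d,d)$. Its support therefore consists of states counted by $W$. Over all $x$, the radii of the centers sum to at least $d^n$.

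**Counting at one scale.** For a power of two $\rho\le d$, let $N_\rho$ be the number of centers with radius in $[\rho,2\rho)$. Partition $\mathbb Z^n$ into cubical tiles of $\rho^n$ cells, and consider a tile containing $m\ge1$ such centers. Two of these centers with the same $x$ would be at least $\rho$ apart. Their projections $x$ are therefore distinct, and $m\le\rho^{n-1}$.

Apply Lemma B.5 to the projections, with $r=n-1$ and $b=\rho$. One of the $2n-2$ sets $X_i^\pm$ has size at least
$$(m^2/\rho)^{\alpha}=(m/\rho^{n-1})^{2\alpha}\rho^{1-\alpha}\ge(m/\rho^{n-1})\,\rho^{1-\alpha},$$
where we used $2\alpha\le1$. Its elements give disjoint parallel facets of supports, each with at least $\rho^{n-1}$ states. So at least $m\rho^{1-\alpha}$ states counted by $W$ lie within distance $2\rho$ of the tile. A state is that close to at most $5^n$ tiles. Hence $N_\rho\,\rho^{1-\alpha}\le5^nW$.

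**Summing over scales.** We obtain
$$d^n\le\sum_\rho2\rho N_\rho\le2\cdot5^nW\sum_\rho\rho^{\alpha}=O(Wd^{\alpha}).$$
Lemma B.4 now gives the bounds on memory and updates.

In LRTS, an update at a core state other than $s_0$ is followed by a forward move or a backtrack. The goal is not within the lookahead of that state or of its predecessor on the path. In either case the agent therefore travels to a state exactly $d$ moves away, at cost at least $d$. This gives the bound on execution cost. $\square$

**Proof of Theorem 7.2.** Let $Z$ be the set of states of $B(s_0,L)$ that are never updated. Call a state *exposed* if it lies in $S(w,d)$ for some $w\in Z$. Let $E$ be the number of updates that give an exposed state a height greater than $d$. We bound $E$ from both sides.

**Upper bound.** Call an episode *low* if its state has height at most $d$ on arrival. Call a low episode a *crossing* if it raises that height above $d$. Each state has at most one crossing, so there are at most $M$ crossings.

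An exposed state has on its frontier a state $w$ with $h(w)\le H$. The chosen frontier state $s'$ thus satisfies $h(s')\le H+\gamma\sqrt n\,d$, and the next episode is low. LRTS without backtracking always moves to a state whose value is below the updated value of its current state. The episodes therefore remain low until a crossing occurs.

A crossing must occur before the trial ends. Indeed, any path from the core to the goal contains a state with $h_0\ge H+3\sqrt n\,L$, since it can be prefixed by a path from $s_0$ within the core. As in Lemma B.1, the agent must then plan in a state of height at least $2L/\gamma>d$.

Assign each update counted by $E$ to the first crossing strictly after it. Every episode strictly between the two leaves its state at height at most $d$, so it is not counted by $E$. The assignment is therefore injective, and $E\le M$.

**Lower bound.** Fix $w\in Z$ and $\lambda=3dj$ with $2\le j\le L/(3\gamma d)$. By Lemma B.3, at some moment the maximum height in $B(w,d)$ lies in $[\lambda-d,\lambda)$. Let $u$ attain it, and choose $y\in S(w,d)$ with $\|u-y\|\le d$. Lemma B.2 gives $p$ with $v(p)\ge\lambda-2d$ and $\|p-y\|<k(p)$.

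The set $S(w,d)$ is connected, since $n\ge2$. It contains two states $2d$ apart, one of which is at distance at least $d\ge k(p)$ from $p$. A move changes the distance from $p$ by at most one. A path within $S(w,d)$ from $y$ to that state therefore meets the support of $p$. The meeting state has height in $[\lambda-3d,\lambda)$.

These intervals are disjoint and lie above $d$. Hence $S(w,d)$ receives $\Omega(L/(\gamma d))$ of the updates counted by $E$. Each state lies in $S(w,d)$ for $O(d^{n-1})$ choices of $w$. Thus $E=\Omega(|Z|L/(\gamma d^n))$, which gives $|Z|=O(\gamma d^nM/L)$. The last assertion follows from $M\ge(2L+1)^n-|Z|$. $\square$

**Proof of Lemma 7.1.** Suppose $q_a$ divides the coordinate $s_j$. Distribute the other $2n-2$ moduli among the coordinates $i\ne j$, giving each a pair $q_i',q_i''$. Require
$$k\equiv0\pmod{q_a},\qquad k\equiv s_i\pmod{q_i'},\qquad k\equiv-s_i\pmod{q_i''}\quad(i\ne j).\tag{B.1}$$
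If $q\ge1$, the product of the moduli is at most $(2^nq)^{2n-1}\le d/2$. Otherwise it is 1. In both cases the Chinese remainder theorem gives a solution in $(d/2,d]$.

Each of the $2n$ numbers $s_i\pm k$ is then divisible by some modulus. Every boundary cell of $B(s,k)$ has one of these numbers as a coordinate. $\square$

**Proof of Theorem 7.3.** We locate the planning states and then bound the cost in terms of their number.

**Planning states.** A *block* is a closed cube of side $q_1$ with corners in $q_1\mathbb Z^n$. Mark every block that contains a rough state. Let $U$ be the set of states that lie in the mesh or in a marked block. Then $s_0\in U$. We claim that the level chosen in any $s\in U$ is contained in $U$.

- If $s$ is rough, each neighbor shares a block with $s$, and that block is marked.
- If $s$ is outside the mesh, it is interior to a marked block, which contains its neighbors.
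- Otherwise Lemma 7.1 applies.

So all planning takes place in $U$, and the memory is at most $|U|$.

**Cost of a trial.** Every path from $s$ to the goal meets the chosen level. Since $\gamma\le1$, induction gives $h\le h^*$ at all times. With $D=\max h^*$, the total increase of $h$ over the run is at most $|U|D$.

After an episode that leads from $s$ to $s'$, we have $h(s)\ge\gamma\operatorname{dist}(s,s')+h(s')$. Summing over any initial part of a trial gives
$$\gamma\cdot\text{cost}\le h^*(s_0)+\text{increase of $h$ during that part}.\tag{B.2}$$
Hence every trial ends, and a trial without updates costs at most $h^*(s_0)/\gamma$.

**Number of trials.** We use the standard argument for LRTA\*. Call the goal *settled*. Recursively, call $s$ settled if its chosen level contains a settled $s'$ with $h(s)\ge\gamma\operatorname{dist}(s,s')+h(s')$. By induction, a settled state is never updated again and remains settled.

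Consider the last update of a trial. Working backward from the goal shows that the updated state and all later planning states are settled when the trial ends. The updated state was not settled before. So at most $|U|$ trials contain updates. By (B.2), the execution cost is at most $(2|U|+1)D/\gamma$.

**The wall map.** Here $D=O(L)$, and the mesh contains $O(L^n/d^\beta)$ states. Marked blocks lie within $2d$ of a blocked cell or the goal, so they contain $O(dL^{n-1})$ states. For $d\le L^{1-1/(2n)}=L^{1/(1+\beta)}$, this gives $|U|=O(L^n/d^\beta)$.

No marked block meets the core. Every update there thus uses a level above $d/2$. Both conditions of Definition 3.2 hold by construction. $\square$

**Proof of Theorem 7.4.** Put $t=\lceil\varepsilon d\rceil$, $J=\lceil\log_2(2d+2)\rceil$ and $a=(J+4)d$. Then $a\le7d\log_2(2d)\le L/3$. We verify the hypothesis of Lemma B.4 with $W_0=4^{-\beta}t^{\,n-\beta}$.

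Translate $z$ to the origin and let $\mu>a$ be the maximum height in $B(0,3d)$. Let $W$ count the states of this cube with height at least $\mu-a$. Suppose that $W<W_0$, and put $Y=W/t^{n-1}$. Since $(2n-1)(1-\beta)=2n-2$,
$$Y^{2n-1}<t^{2n-2}/4.\tag{B.3}$$

A *patch* at *position* $x$ is a set $\{x\}\times I_2\times\dots\times I_n\subseteq B(0,d)$, where each $I_i$ is an interval of $t$ integers. Consider a state $s\in B(0,d)$ of positive height, so that $t\le k(s)\le d$. Each interval $[s_i-k(s),\,s_i+k(s)]$ shares more than $t$ integers with $[-d,d]$. The support of $s$ therefore contains a patch at position $s_1-k(s)$ if $s_1\ge0$, and one at position $s_1+k(s)$ if $s_1\le0$.

We show by induction that, for $0\le j\le J$, there are $2^j$ patches at distinct positions whose states all have height at least $\mu-(4+j)d$.

Base step: Lemma B.2 gives a state in $B(0,d)$ of height at least $\mu-3d$. Its support contains the required patch.

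Inductive step: let $j<J$. By symmetry, assume that $b\ge2^j/2$ of the patches have nonnegative positions. Let $P$ be their union. It has $bt^{n-1}$ states, at most $b$ on each diagonal. By Lemma B.5,
$$\prod_{i=1}^n|X_i^+|\,|X_i^-|\ge b\,t^{2n-2}.$$
The supports of the states of $P$ lie in $B(0,2d)$ and have heights at least $\mu-(5+j)d\ge\mu-a$. They are therefore counted by $W$. The elements of any one set $X_i^\pm$ give disjoint facets with at least $t^{n-1}$ states each, so $|X_i^\pm|\le Y$. Using (B.3),
$$|X_1^-|\ge\frac{b\,t^{2n-2}}{Y^{2n-1}}>4b\ge2^{j+1}.$$
Each element of $X_1^-$ is the position of a patch inside one of these supports. This completes the induction.

There are only $2d+1<2^J$ positions, a contradiction. Thus $W\ge W_0=\Omega(d^{n-\beta})$, and Lemma B.4 gives the bounds on memory and updates. Charging $\varepsilon d$ moves to each update gives the bound on execution cost. $\square$

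**Proof of Theorem 7.5.** Modify MESH to use the single modulus $d$, so that blocks have side $d$. In a mesh state $s$ that is not rough, replace the level by the boundary of the union of the blocks containing $s$. This union is a box with $s$ in its interior. Its boundary lies in the mesh and in $B(s,d)$, and it separates $s$ from the goal.

The first three parts of the proof of Theorem 7.3 use only these properties. On the wall map we now have $|U|=O(L^n/d+dL^{n-1})$, which is $O(L^n/d)$ for $d\le\sqrt L$. $\square$
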